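\documentclass[preprint]{elsarticle}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{defn}[thm]{Definition}
\newdefinition{exmp}[thm]{Example}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Equiangular Tight Frames with Two Sizes of Erasure Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When three coefficients are erased, the error operator of a nontrivial real
equiangular tight frame (ETF) has one of two norms. We determine all complex
ETFs with this property. Such a frame is real, or has a Seidel matrix which up
to sign consists of cube roots of unity, or comes from a doubly regular
tournament. We also determine the ETFs which continue to have at most two
error norms for four, five and six erasures.
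\end{abstract}

\maketitle

\section{Introduction}

Equiangular tight frames (ETFs) give the best possible protection against the
loss of two frame coefficients \cite{HP,SH}. Every pair of erasures does the
same amount of harm to an ETF, but this is rarely true of triples. For a
nontrivial real ETF the three-erasure error takes exactly two values \cite{BP}.
Hoffman and Solazzo \cite{HS} discovered that for a complex ETF it can take a
single value, and that this happens only for the trivial frames and the frames
built from skew-symmetric conference matrices.

In this paper we ask which complex ETFs behave as the real ones do, with
exactly two values. A priori the two values could lie anywhere in an interval.
We prove that there are just three families: the real ETFs, the cube root ETFs
of Bodmann, Paulsen and Tomforde \cite{BPT}, and the tournament ETFs of Renes
\cite{Ren} and Strohmer \cite{Str}. Thus three unrelated constructions make up
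the complete answer to one question about erasures. No symmetry is assumed,
and there is no restriction on the size of the frame. We then show that among
ETFs with more than nine vectors, only the skew-symmetric conference frames
have at most two values for both three and four erasures. These frames keep
the property for five erasures and lose it for six.

Section 2 collects what we need about Seidel matrices and their triple
products. Section 3 contains the examples, the two classification theorems, and
a comparison with earlier work.

\section{Preliminaries}

We use the terminology of \cite{HP,BP,HS}, to which we refer for background.
An {\bf $(n,k)$-frame} is a Parseval frame of $n$ vectors in $\mathbb{C}^k$, and
$V$ denotes its analysis operator. The all-ones matrix is $J$, and the letter
$i$ is reserved for $\sqrt{-1}$.

\begin{defn}
A {\bf Seidel matrix} is a self-adjoint matrix $Q=(q_{jl})$ whose diagonal
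entries are $0$ and whose other entries have modulus $1$. Two Seidel matrices
are {\bf switching equivalent} if they are conjugate by the product of a
permutation matrix and a diagonal unitary.
\end{defn}

An $(n,k)$-frame with $k<n$ is an ETF when
$$
VV^*=\frac{k}{n}I+c_{n,k}Q,\qquad c_{n,k}=\sqrt{\frac{k(n-k)}{n^2(n-1)}},
$$
for some Seidel matrix $Q$. It is {\bf nontrivial} if $2\le k\le n-2$.

\begin{thm}[Theorem 3.3 of \cite{HP}]\label{HPthm}
An $n\times n$ Seidel matrix $Q$ belongs to an ETF if and only if
$Q^2=(n-1)I+\mu Q$ for a real number $\mu$.
\end{thm}

In that case $Q$ has two eigenvalues $\lambda_1<0<\lambda_2$, with
multiplicities $n-k$ and $k$. Put $\Delta=\lambda_2-\lambda_1$. Since $Q$ has
trace zero,
\begin{equation}\label{params}
\begin{gathered}
\lambda_1+\lambda_2=\mu,\qquad \lambda_1\lambda_2=1-n,\qquad
k=-n\lambda_1/\Delta,\\
\Delta^2=\mu^2+4(n-1),\qquad (n-2k)\Delta=n\mu .
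\end{gathered}
\end{equation}
It follows that $\mu^2$ is rational, and that $\Delta$, $\lambda_1$ and
$\lambda_2$ are rational multiples of $\mu$ whenever $\mu\neq0$. In particular,
as in \cite{STDH,BPT},
\begin{equation}\label{integral}
\text{if $\mu$ is a nonzero integer, then $\Delta$, $\lambda_1$ and $\lambda_2$
are integers.}
\end{equation}
The matrix $-Q$ belongs to the complementary $(n,n-k)$-frame.

Suppose that the coefficients indexed by a set $S$ of size $m$ are erased, and
let $D$ be the coordinate projection onto $S$. The reconstruction error is
governed by $\|V^*DV\|$, which we call an {\bf $m$-erasure error}. If $Q_S$ is
the compression of $Q$ to the rows and columns in $S$, then
\begin{equation}\label{error}
\|V^*DV\|=\frac{k}{n}+c_{n,k}\lambda_{\max}(Q_S).
\end{equation}

For distinct indices $j,l,p$ define the {\bf triple product}
$t_{jlp}=q_{jl}q_{lp}q_{pj}$. It is unchanged by a cyclic shift of the indices
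and is conjugated by a transposition. Conjugating $Q$ by a diagonal unitary, we
can make the off-diagonal entries of any given row $v$ equal to $1$, and the
remaining off-diagonal entries are then the numbers $t_{vjl}$. Hence the triple
products determine $Q$ up to such a conjugation.

The compression to $\{j,l,p\}$ has characteristic polynomial
$x^3-3x-2\re t_{jlp}$. If $t_{jlp}=e^{\pm i\phi}$ with $0\le\phi\le\pi$, its
largest root is $2\cos(\phi/3)$. Therefore {\it the number of distinct
three-erasure errors is the number of distinct real parts of triple products}.
This number is the same for $Q$ and $-Q$.

Triple products satisfy two identities. For four distinct indices,
\begin{equation}\label{cocycle}
t_{jlp}=t_{jlv}\,t_{lpv}\,t_{pjv},
\end{equation}
and for an ETF, Theorem \ref{HPthm} gives
\begin{equation}\label{sum}
\sum_{v\neq j,l}t_{jlv}=\mu\qquad(j\neq l).
\end{equation}

We close the section with a standard averaging device. Its multiplicative form
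is applied to triple products by King \cite{King1}. Let $g$ be an alternating
function from triples of distinct indices to an abelian group. We call the
quantities $g_{jlv}+g_{lpv}+g_{pjv}-g_{jlp}$ the {\bf defects} of $g$.

\begin{lem}\label{average}
Suppose that all defects of $g$ vanish, and let
$s_{jl}=\sum_{v\ne j,l}g_{jlv}$. Then $n\,g_{jlp}=s_{jl}+s_{lp}+s_{pj}$.
\end{lem}

\begin{proof}
Summing $g_{jlp}=g_{jlv}+g_{lpv}+g_{pjv}$ over the $n-3$ choices of $v$ gives
$(n-3)g_{jlp}=s_{jl}+s_{lp}+s_{pj}-3g_{jlp}$.
\end{proof}

\section{Results}

\begin{defn}
An ETF is {\bf $m$-biuniform} if its $m$-erasure errors take at most two
values. It is {\bf $m_c$-biuniform} if it is $\ell$-biuniform for every
$\ell\le m$.
\end{defn}

Replacing ``at most two values'' by ``one value'' gives the $m$-uniform and
$m_c$-uniform frames of \cite{HS}. To state their classification, we identify a
tournament with its skew-symmetric matrix $A$, whose $(j,l)$-entry is $1$ if
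$j\to l$ and $-1$ if $l\to j$. If $A^2=-(n-1)I$, then $A$ is a
{\it skew-symmetric conference matrix}, and $4$ divides $n$ when $n>2$.

\begin{thm}[Theorems 3.10 and 3.13 of \cite{HS}]\label{HSthm}
A nontrivial ETF is $3_c$-uniform if and only if its Seidel matrix is switching
equivalent to $iA$ for a skew-symmetric conference matrix $A$. Such a frame is
$4_c$-uniform only when $n=4$.
\end{thm}

The following examples supply ETFs with exactly two three-erasure errors.

\begin{exmp}\label{rootex}
Call an ETF a {\bf real frame} if its Seidel matrix is switching equivalent to
a real matrix. Call it a {\bf cube root frame} if $Q$ or $-Q$ is switching
equivalent to a Seidel matrix whose off-diagonal entries are cube roots of
unity. Arbitrarily large cube root frames are constructed in \cite{BPT}. In
both cases the triple products have at most two real parts and are not $\pm i$.
By Theorem \ref{HSthm}, a nontrivial frame of either kind has exactly two
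three-erasure errors.

For instance, the first $(9,3)$-frame in Example 3.6 of \cite{HS} is a cube
root frame, with errors $\frac12$ and $\frac13+\frac13\cos\frac{\pi}{9}$. The
second $(9,3)$-frame in that example has four different errors.
\end{exmp}

\begin{exmp}\label{tourex}
Let $A$ be a tournament on $n$ vertices with $AJ=0$, and set
\begin{equation}\label{tourQ}
Q=\cos\theta\,(J-I)+i\sin\theta\,A,\qquad
\cos\theta=\frac{\pm1}{\sqrt{n+1}},\quad 0<\theta<\pi .
\end{equation}
Expanding the square gives
\begin{equation}\label{toursq}
Q^2+2\cos\theta\,Q-(n-1)I=\frac{n}{n+1}\,(J-nI-A^2).
\end{equation}
The tournament is {\it doubly regular} if $A^2=J-nI$. In that case $Q$ belongs
to an ETF with $k=(n\pm1)/2$ \cite{Ren,Str}. We call any ETF whose Seidel
matrix is switching equivalent to such a $Q$ a {\bf tournament frame}.

A doubly regular tournament has $n=4u+3$ vertices, each arc lies in $u+1$
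cyclic triples, and each out-neighborhood is a regular tournament on $2u+1$
vertices. The triple products of $Q$ are $e^{\pm i\theta}$ on transitive
triples and $e^{\pm3i\theta}$ on cyclic triples. For $n\ge7$ both kinds occur,
so there are exactly two three-erasure errors.
\end{exmp}

Our main theorem says that these examples are the only ones.

\begin{thm}\label{main}
A nontrivial ETF has exactly two three-erasure errors if and only if it is a
real frame, a cube root frame, or a tournament frame.
\end{thm}

We fix some notation for the proof. If there are exactly two errors, then there
are numbers $\alpha,\beta$ of modulus one, with $\re\alpha\ne\re\beta$, such
that every triple product is $\alpha^{\pm1}$ or $\beta^{\pm1}$. We speak
accordingly of {\it $\alpha$-triples} and {\it $\beta$-triples}. Suppose that a
pair of indices lies in $a$ of the former and $b$ of the latter. By
(\ref{sum}),
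\begin{equation}\label{ab}
a+b=n-2,\qquad a\re\alpha+b\re\beta=\mu .
\end{equation}
Hence $a$ and $b$ do not depend on the pair, and both are positive. (This is
also a case of Theorem 2.2 of \cite{GS}.)

The proof rests on three lemmas. The first removes a case which will arise
twice.

\begin{lem}\label{eighth}
There is no nontrivial ETF all of whose triple products are primitive eighth
roots of unity.
\end{lem}

\begin{proof}
Fix a pair $j,l$, and for $r=1,3,5,7$ let $n_r$ count the indices $v$ with
$t_{jlv}=e^{\pi ir/4}$. The imaginary part of (\ref{sum}) gives
$n_1+n_3=n_5+n_7=(n-2)/2$, so $n$ is even. The real part then gives
$\mu=\sqrt2\,d$, where $d=n_1-n_5=n_7-n_3$. If $d\neq0$, then $\Delta/\sqrt2$
is rational by (\ref{params}), so $d^2+2(n-1)$ is a perfect square. This is
impossible, because $2(n-1)\equiv2\pmod 4$.

Thus $n_1=n_5$ and $n_3=n_7$ for every pair, and
$$
\prod_{v\ne j,l}t_{jlv}^2=i^{2n_1}(-i)^{2n_3}=(-1)^{n/2-1}.
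$$
By (\ref{cocycle}) we may apply Lemma \ref{average} to $t^2$, written
multiplicatively. It gives $t_{jlp}^{2n}=(-1)^{n/2-1}$. But $t_{jlp}^2=\pm i$,
so $t_{jlp}^{2n}=(-1)^{n/2}$, a contradiction.
\end{proof}

The second lemma treats the case in which the $\beta$-triples form a two-graph.
The counting in its first part is classical \cite{Sei}.

\begin{lem}\label{even}
Suppose that a nontrivial ETF has exactly two three-erasure errors, and that
every set of four indices contains an even number of $\beta$-triples.
\begin{enumerate}
\item The numbers $a$ and $b$ are even, and each $\beta$-triple lies in exactly
$b-1-a/2$ sets of four indices containing only $\beta$-triples.
\item The frame is real.
\end{enumerate}
\end{lem}

\begin{proof}
Fix an index $v$. Define a graph $\Gamma$ on the other $n-1$ indices by joining
$j$ and $l$ when $\{v,j,l\}$ is a $\beta$-triple. This graph is regular of
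degree $b$. By the parity assumption, $\{j,l,p\}$ and $\{j,l,v\}$ are of
different kinds exactly when $p$ is adjacent to just one of $j$ and $l$. Since
$j$ and $l$ have the same degree, we obtain the following two facts.
\begin{itemize}
\item If $j$ and $l$ are adjacent, then $j$ has exactly $a/2$ neighbors, other
than $l$, which are not adjacent to $l$.
\item If $j$ and $l$ are not adjacent, then they have exactly $b/2$ common
neighbors.
\end{itemize}
Both situations occur, and part (1) follows. In particular $n-1$ is odd.

Now suppose that the frame is not real. The hypothesis is symmetric in $\alpha$
and $\beta$, so we may assume that $\beta$ is not real.

{\it Case 1: $\beta^2\neq\alpha^{\pm2}$.} Orient the edges of $\Gamma$ by
writing $j\to l$ when $t_{vjl}=\beta$. Suppose that $l\to j\to p$, with $l$ and
$p$ not adjacent. Then $\{p,l,v\}$ and $\{l,j,p\}$ are $\alpha$-triples, and
(\ref{cocycle}) gives $\beta^2=t_{ljp}/t_{plv}\in\{1,\alpha^{\pm2}\}$, which is
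false. Hence every in-neighbor of $j$ is adjacent to every out-neighbor of $j$.

Let $L_-$ and $L_+$ be the sets of in-neighbors and out-neighbors of $j$, and
suppose that both are nonempty. Take $l\in L_+$. As $a/2>0$, some other
neighbor $p$ of $j$ is not adjacent to $l$, and necessarily $p\in L_+$. The
common neighbors of $l$ and $p$ include $j$ and all of $L_-$, so $|L_-|<b/2$.
In the same way $|L_+|<b/2$, contradicting $|L_-|+|L_+|=b$. Thus every vertex
is a source or a sink, and $\Gamma$ is bipartite. But a regular bipartite graph
of positive degree has an even number of vertices, and $n-1$ is odd.

{\it Case 2: $\beta^2=\alpha^{\pm2}$.} After conjugating $\alpha$ if necessary,
we have $\beta=-\alpha$. Since $\beta$ is not real and
$\re\alpha\neq\re\beta$, we have $\alpha^4\ne1$. Lemma \ref{eighth} then shows
that $\alpha^8\ne1$. Write $t_{jlp}=\pm\alpha^{g_{jlp}}$ with $g_{jlp}=\pm1$.
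The function $g$ is alternating. Each defect $d$ of $g$ lies in
$\{0,\pm2,\pm4\}$ and satisfies $\alpha^{2d}=1$ by (\ref{cocycle}), so $d=0$.
Consequently the tournament $(g_{vjl})_{j,l\neq v}$ has no cyclic triple, and
it orders the indices other than $v$ linearly.

Apply (\ref{sum}) to the pair $v,j$. If $j$ is first in the order, then the
real number $\mu$ is an integer multiple of $\alpha$, so $\mu=0$. If $j$ is
second, we get $0=\pm\bar\alpha+N\alpha$ for an integer $N$. Hence $\alpha^2$
is real, contradicting $\alpha^4\neq1$.
\end{proof}

The third lemma is the heart of the proof. Here $\alpha$ is not confined to a
finite set, and we have to recover a tournament from the triple products. We do
so by placing $Q$ in a one-parameter family of Seidel matrices which satisfies
a Riccati equation.

\begin{lem}\label{riccati}
Suppose that a nontrivial ETF has exactly two three-erasure errors, and that
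$t_{jlp}=\alpha^{g_{jlp}}$, where $\alpha^4\ne1$ and $g$ is an alternating
function with values in $\{\pm1,\pm3\}$ whose defects vanish. Then the frame is
a tournament frame.
\end{lem}

\begin{proof}
Replacing $(\alpha,g)$ by $(\bar\alpha,-g)$ if necessary, write
$\alpha=e^{i\theta}$ with $0<\theta<\pi$ and $\cos\theta\neq0$. Put
$\beta=\alpha^3$. For $j\ne l$ let
\begin{align*}
\xi_{jl}&=\#\{v:g_{jlv}=1\}-\#\{v:g_{jlv}=-1\},\\
\eta_{jl}&=\#\{v:g_{jlv}=3\}-\#\{v:g_{jlv}=-3\},
\end{align*}
and let $f_{jl}=(\xi_{jl}+3\eta_{jl})/n$ and $f_{jj}=0$. The matrix $(f_{jl})$
is skew-symmetric, and its rows sum to zero because $g$ is alternating. Lemma
\ref{average} gives
\begin{equation}\label{cob}
g_{jlp}=f_{jl}+f_{lp}+f_{pj}.
\end{equation}
The imaginary part of (\ref{sum}) is
$\xi_{jl}\sin\theta+\eta_{jl}\sin3\theta=0$. As
$\sin3\theta=3\sin\theta-4\sin^3\theta$, it follows that
\begin{equation}\label{eta}
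\eta_{jl}=\frac{n f_{jl}}{4\sin^2\theta}.
\end{equation}

For real $\psi$, let $R(\psi)$ be the Seidel matrix with off-diagonal entries
$e^{i\psi f_{jl}}$. By (\ref{cob}), $R(\theta)$ and $Q$ have the same triple
products, so we may assume that $Q=R(\theta)$. For $j\ne l$, equations
(\ref{cob}) and (\ref{eta}) give
$$
(R(\psi)^2)_{jl}=e^{i\psi f_{jl}}\sum_{v\ne j,l}e^{-i\psi g_{jlv}}
=e^{i\psi f_{jl}}\bigl(M(\psi)-iK(\psi)f_{jl}\bigr),
$$
where
$$
M(\psi)=a\cos\psi+b\cos3\psi,\qquad
K(\psi)=n\sin\psi\left(1-\frac{\sin^2\psi}{\sin^2\theta}\right).
$$
In other words, for all $\psi$,
$$
R^2=(n-1)I+MR-KR'.
$$
Differentiate this identity at $\psi=\theta$, where $M=\mu$, $K=0$ and
$K'=-2n\cos\theta$. With $X=R'(\theta)$ we obtain
$$
QX+XQ-(\mu+2n\cos\theta)X=M'(\theta)Q .
$$
Let $P_1,P_2$ be the spectral projections of $Q$ for $\lambda_1,\lambda_2$.
Multiplying by them on both sides, and using $\cos\theta\ne0$, we find that
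$P_1XP_2=P_2XP_1=0$ and
\begin{equation}\label{blocks}
\begin{aligned}
(-\Delta-2n\cos\theta)\,P_1XP_1&=M'(\theta)\lambda_1P_1,\\
(\Delta-2n\cos\theta)\,P_2XP_2&=M'(\theta)\lambda_2P_2 .
\end{aligned}
\end{equation}
If both scalars on the left were nonzero, then $X$ would be a real linear
combination of $P_1$ and $P_2$, and hence of $I$ and $Q$. Since
$X_{jl}=if_{jl}q_{jl}$, this would force $f=0$, contrary to (\ref{cob}). So one
of the scalars vanishes, and (\ref{blocks}) yields
\begin{equation}\label{resonance}
\Delta^2=4n^2\cos^2\theta,\qquad M'(\theta)=0.
\end{equation}

These two equations determine all the parameters. Let $w=8b\cos^2\theta>0$. The
equation $M'(\theta)=0$ reads $a=3b-\frac32w$. Together with (\ref{ab}), it
gives
$$
8b=2n-4+3w,\qquad \mu=-w\cos\theta .
$$
The first equation of (\ref{resonance}) is now
$w^2\cos^2\theta+4(n-1)=4n^2\cos^2\theta$. Multiplied by $8b$, it becomes
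$w^3+4(n-1)(2n-4+3w)=4n^2w$, that is,
$$
(w-2)(w-2n+4)(w+2n-2)=0 .
$$
The root $w=2n-4$ would give $b=n-2$ and $a=0$. Hence $w=2$, and
$$
b=\frac{n+1}{4},\qquad \cos^2\theta=\frac1{n+1},\qquad \mu=-2\cos\theta .
$$

Equation (\ref{eta}) now says that $\eta_{jl}=bf_{jl}$. Since
$|\eta_{jl}|\le b$, we have $|f_{jl}|\le1$ for all $j,l$. Every pair lies in a
triple with $|g|=3$, so (\ref{cob}) forces $f_{jl}=\pm1$ for all $j\ne l$. Thus
$A=(f_{jl})$ is a tournament with $AJ=0$, and $Q$ has the form (\ref{tourQ}).
The left side of (\ref{toursq}) is zero, so $A$ is doubly regular.
\end{proof}

\begin{proof}[of Theorem \ref{main}]
Examples \ref{rootex} and \ref{tourex} give one direction. For the other,
assume that there are exactly two errors. By Lemma \ref{even} we may assume
that some set of four indices contains three triples of one kind and one of the
other. Name the kinds so that it contains three $\alpha$-triples. By
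(\ref{cocycle}), $\beta$ is one of $\alpha^{\pm1},\alpha^{\pm3}$. As
$\re\alpha\ne\re\beta$, we may take $\beta=\alpha^3$, and $\alpha^4\ne1$. Note
that passing from $Q$ to $-Q$ replaces $\alpha$ by $-\alpha$ and preserves this
relation.

If $\alpha^6=1$, then the triple products of $Q$ or of $-Q$ are cube roots of
unity, and we have a cube root frame. Otherwise the four numbers
$\alpha^{\pm1},\alpha^{\pm3}$ are distinct. Then $t_{jlp}=\alpha^{g_{jlp}}$ for
a unique alternating function $g$ with values in $\{\pm1,\pm3\}$. If all its
defects vanish, Lemma \ref{riccati} finishes the proof. If not, then
$\alpha^d=1$ for a nonzero even integer $d$ with $|d|\le12$, so $\alpha$ has
order $5$, $8$, $10$ or $12$. Order $8$ is excluded by Lemma \ref{eighth}. In
the other cases $\mu$ is an algebraic integer by (\ref{sum}), and hence so are
$\lambda_1$ and $\lambda_2$.

{\it Orders $5$ and $10$.} Changing the sign of $Q$ if necessary, assume that
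$\alpha$ has order $5$. By (\ref{ab}), $4\mu=-(n-2)\pm(a-b)\sqrt5$. Since
$\mu^2$ is rational, $a=b$, and $\mu=-(n-2)/4$ is a nonzero integer. By
(\ref{integral}), $r=\lambda_2$ and $s=-\lambda_1$ are positive integers. They
satisfy $rs=n-1$ and $4(s-r)=rs-1$, so $(4-r)(s+4)=15$. The solution $r=s=1$
gives $n=2$. The only other solution is $r=3$, $s=11$, $n=34$, and then
$k=34\cdot11/14$ is not an integer.

{\it Order $12$.} Here $\beta=\pm i$, and we may assume that
$\re\alpha=\sqrt3/2$, so that $\mu=a\sqrt3/2$. Let $\{j,l,p\}$ be an
$\alpha$-triple. A product of fourth roots of unity is not $\alpha^{\pm1}$. So
for every other index $v$, one of the three factors in (\ref{cocycle}) comes
from an $\alpha$-triple. Hence $3(a-1)\ge n-3$, and $\mu\ge n/(2\sqrt3)$. It
follows that
$$
|\lambda_1|=\frac{n-1}{\lambda_2}<\frac{n}{\mu}\le2\sqrt3 .
$$
Both eigenvalues are algebraic integers and rational multiples of $\sqrt3$, so
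they are integer multiples of $\sqrt3$. Therefore $\lambda_1=-\sqrt3$ and
$\lambda_2=r\sqrt3$ for an integer $r$, and $r>1$ because $\mu>0$. But then
$n=3r+1$ and $k=n/(r+1)=3-2/(r+1)$, which is not an integer.
\end{proof}

A complex ETF can have as many as $k^2$ vectors, while a real one has at most
$k(k+1)/2$. With three exceptions, two error values are enough to force the
real bound.

\begin{cor}\label{gerzon}
A nontrivial $3$-biuniform ETF satisfies $n\le k(k+1)/2$, unless $(n,k)$ is
$(4,2)$, $(7,3)$ or $(9,3)$.
\end{cor}

\begin{proof}
Suppose that $n>k(k+1)/2$, so that the frame is not real. If it is
$3_c$-uniform or a tournament frame, then $|n-2k|\le1$, which leaves $(4,2)$
and $(7,3)$. Otherwise we may assume that the off-diagonal entries of $Q$ or of
$-Q$ are cube roots of unity. The entrywise square $Q\circ Q$ then equals
$\pm\bar Q$.

Let $s=-\lambda_1$, and note that $s^2=k(n-1)/(n-k)>1$. The symmetric tensor
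squares of the normalized frame vectors are linearly dependent, and their Gram
matrix is $I+s^{-2}\,Q\circ Q$. Thus the least eigenvalue of $\pm\bar Q$ is
$-s^2$, which forces $\lambda_2=s^2$. By (\ref{params}), $n=s^3+1=k(s+1)$, so
$s$ is an integer and $k=s^2-s+1$. The inequality $n>k(k+1)/2$ gives $s=2$, and
$(n,k)=(9,3)$.
\end{proof}

\begin{remark}
With four errors allowed, the triple products are no longer confined to a
finite set for each $n$. Let $Q$ be the real Seidel matrix of a nontrivial ETF,
and let $|z|=1$. Let $U$ be the unitary which multiplies $e_1-e_2$ by $z$ and
fixes its orthogonal complement. Then $UQU^*$ is a Seidel matrix with the same
eigenvalues as $Q$. Its triple products lie in $\{\pm1,\pm z,\pm\bar z\}$ and
include $z$ or $-z$. Deformations of this kind are known for Hadamard and
conference matrices \cite{Szo,ET}. We have not classified the ETFs with exactly
three errors.
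\end{remark}

We now turn to more erasures. The next theorem corresponds to the second
assertion of Theorem \ref{HSthm}.

\begin{thm}\label{more}
Let $F$ be a nontrivial ETF.
\begin{enumerate}
\item $F$ is $4_c$-biuniform if and only if it is a $3_c$-uniform frame, a real
frame with $n=6$, a tournament frame with $n=7$, or a cube root frame with
$n=9$.
\item Every frame listed in (1) is $5_c$-biuniform.
\item A frame listed in (1) is $6_c$-biuniform if and only if $n\le9$, and in
that case it is $m$-biuniform for every $m$.
\end{enumerate}
\end{thm}

The proof uses the characteristic polynomial of a compression to four indices
$j,l,p,v$. Let $\tau_1,\dots,\tau_4$ be $t_{jlv},t_{lpv},t_{pjv},t_{jpl}$.
Their product is $1$ by (\ref{cocycle}), and expanding the determinant gives
\begin{equation}\label{quartic}
x^4-6x^2-2x\re(\tau_1+\tau_2+\tau_3+\tau_4)
+3-2\re(\tau_1\tau_2+\tau_1\tau_3+\tau_1\tau_4).
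\end{equation}
This expression is symmetric in the four $\tau$'s.

A tournament on four vertices has $z=0$, $1$ or $2$ cyclic triples. Suppose
that its arcs carry the entry $e^{i\theta}$. Then the $\tau$'s are powers of
$e^{i\theta}$ whose exponents are, up to order and a common sign,
$(1,1,-1,-1)$, $(1,1,1,-3)$ or $(1,-1,3,-3)$ respectively. With
$\gamma=\cos\theta$, the polynomial (\ref{quartic}) becomes $h_z$, where
\begin{equation}\label{hz}
\begin{aligned}
h_1&=(x^2-3)^2-8\gamma^3x-12\gamma^2,\\
h_0&=h_1-8(1-\gamma^2)(1+\gamma x),\\
h_2&=h_1-8(1-\gamma^2)(1-2\gamma^2-\gamma x).
\end{aligned}
\end{equation}

A tournament on four vertices with $z=1$ is called a {\it diamond}. Taking
$\gamma=0$ in (\ref{hz}) shows that a diamond has Pfaffian $\pm3$, and that the
other tournaments on four vertices have Pfaffian $\pm1$. The following lemma
records the corresponding facts for five and six vertices. Part (1) is well
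known; see Section 2.2 of \cite{GS}.

\begin{lem}\label{small}
Let $B$ be a tournament containing $\delta$ diamonds.
\begin{enumerate}
\item If $B$ has five vertices, then $iB$ has characteristic polynomial
$x^5-10x^3+(5+8\delta)x$, and $\delta$ is $0$ or $2$.
\item If $B$ has six vertices and Pfaffian $\pm P$, where $P\geq0$, then $iB$
has characteristic polynomial $x^6-15x^4+(15+8\delta)x^2-P^2$, and $(\delta,P)$
is one of
$$
(0,1),\ (3,3),\ (4,1),\ (5,5),\ (6,9),\ (6,7).
$$
These six pairs give six different largest eigenvalues.
\end{enumerate}
\end{lem}

\begin{proof}
The coefficients of the two polynomials are signed sums of principal minors.
The numbers $\delta$ and $P$ are unchanged when $B$ is conjugated by a diagonal
sign matrix.

For (1), conjugate so that one vertex dominates the other four, and let $z$
count the cyclic triples among those four. For $z=0,1,2$ we get
$\delta=0,2,2$. In particular, if $\delta=0$ then $B$ is conjugate to a
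transitive tournament.

For (2), suppose first that some five vertices contain no diamond. We may
assume that they are $1,\dots,5$, in transitive order. If
$\epsilon_1,\dots,\epsilon_5$ are the off-diagonal entries of the last column,
then $P=|\epsilon_1-\epsilon_2+\epsilon_3-\epsilon_4+\epsilon_5|$, and $\delta$
counts the triples $j<l<p$ with $\epsilon_j=-\epsilon_l=\epsilon_p$. The
sixteen patterns with $\epsilon_1=1$ give the first four pairs. Otherwise every
five vertices contain two diamonds, so $\delta=6$. The cubic
$y^3-15y^2+63y-P^2$ has only real roots, which requires $49\le P^2\le81$, and
$P$ is odd. Finally, the squares of the six largest eigenvalues are, in order
and to two decimals, $13.93$, $11.74$, $10.56$, $9.47$, $9$ and $7$.
\end{proof}

\begin{proof}[of Theorem \ref{more}]
By Theorems \ref{HSthm} and \ref{main}, a nontrivial $3$-biuniform ETF belongs
to one of four families. We examine them in turn, using (\ref{error}).

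{\it Real frames.} A set of four indices contains four, two or no triples with
product $1$. The largest eigenvalue is then $3$, $\sqrt5$ or $1$ respectively.
The middle case always occurs, since each pair lies in triples of both signs.
By Lemma \ref{even}(1), one of the other cases is missing only if
$\{a,b\}=\{h,2h-2\}$ for some $h\ge2$. Then $n=3h$, $|\mu|=h-2$ and
$\Delta^2=(h+4)^2-16$. This is not a perfect square, so (\ref{integral}) forces
$h=2$ and $n=6$. Conversely, if $n=6$ then $a=b=2$, and only the middle case
occurs.

{\it Tournament frames.} If $n=7$, then each out-neighborhood is a cyclic
triple, so $z=0$ does not occur and the $4\times4$ compressions have at most
two spectra. If $n\ge11$, then each out-neighborhood contains both cyclic and
transitive triples, and each arc lies in two or more cyclic triples. So
$z=0,1,2$ all occur.

We claim that the largest roots of $h_0,h_1,h_2$ are then distinct. Each of
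them lies in $[1,3]$. Since $h_2-h_0=16\gamma(1-\gamma^2)(x+\gamma)$, the
polynomials $h_0$ and $h_2$ share no root in that interval. Since
$\gamma^2=1/(n+1)\le1/12$, a root of $h_1$ in $[1,3]$ satisfies $(x^2-3)^2<2$,
and so $x^2<5$. By (\ref{hz}), a root shared by $h_1$ with $h_0$ or $h_2$ has
$x^2=n+1$ or $x^2=(n-1)^2/(n+1)$, and both exceed $8$. This proves the claim.

{\it Cube root frames.} Choose the sign of $Q$ so that its triple products lie
in $\{1,\omega,\bar\omega\}$, where $\omega=e^{2\pi i/3}$. The Seidel matrix of
$F$ is then $Q$ or $-Q$. Take $\alpha=1$ and $\beta=\omega$. By (\ref{sum}),
each ordered pair has $b/2$ triple products equal to $\omega$ and $b/2$ equal
to $\bar\omega$. Also $3a=n-2+2\mu$ and $3b/2=n-2-\mu$. Say that a set of four
indices has {\it type} $N$ if it contains $N$ triples with product $1$. The
possibilities, computed from (\ref{quartic}), are as follows.
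$$
\begin{array}{c|l|c|c}
N&\text{characteristic polynomial}&\lambda_{\max}&\lambda_{\min}\\ \hline
4&(x-3)(x+1)^3&3&-1\\
2&(x+1)(x^3-x^2-5x+3)&2.51\ldots&-2.08\ldots\\
1&(x+1)(x-2)(x^2+x-3)&2&-2.30\ldots\\
0&x(x-2)(x^2+2x-2)&2&-2.73\ldots
\end{array}
$$
If all four types occur, then both $Q$ and $-Q$ have at least three
four-erasure errors. We show that this is so unless $n=9$.

Fix a triple with $t_{jlp}=\omega$. Up to order, the three factors in
(\ref{cocycle}) are $(1,1,\omega)$, $(1,\bar\omega,\bar\omega)$ or
$(\omega,\omega,\bar\omega)$, giving types $2$, $1$ and $0$. Let $u_2,u_1,u_0$
count the indices $v$ of each sort. Counting the factors equal to $1$, $\omega$
and $\bar\omega$ gives
$$
2u_2+u_1=3a,\qquad u_2+2u_0=\tfrac32b-3,\qquad 2u_1+u_0=\tfrac32b .
$$
Hence, in agreement with Section 3 of \cite{BPT},
$$
u_1=\frac n3,\qquad u_2=\frac n3-1+\mu,\qquad u_0=\frac n3-2-\mu .
$$
Thus $3$ divides $n$, and $\mu=n-2-3b/2\equiv1\pmod3$. By (\ref{integral}),
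$r=\lambda_2$, $s=-\lambda_1$ and $\Delta$ are integers. If $u_2=0$, then
$(3-r)(s+3)=7$ and $n=9$. If $u_0=0$, then $(3-s)(r+3)=4$ and $n=3$, which is
excluded.

Suppose next that type $4$ is missing. A triple with product $1$ then lies in
$3(a-1)$ sets of type $2$, and so in $n-3a=2-2\mu$ sets of type $1$. Counting
the sets of type $1$ in two ways gives $a(2-2\mu)=bn/9$, that is,
$$
n^2+(8\mu-11)n+18(\mu-1)^2=0 .
$$
The discriminant $49-32\mu-8\mu^2$ must be nonnegative, so $\mu$ is $1$, $-2$
or $-5$. For $n\geq4$ the solutions $(n,\mu)$ are $(9,-2)$, $(18,-2)$,
$(24,-5)$ and $(27,-5)$. Only the first makes $\Delta^2=\mu^2+4(n-1)$ a perfect
square.

Conversely, let $n=9$. Then $u_0,u_2\ge0$ leaves $\mu=-2$ or $\mu=1$, and the
latter gives $\Delta^2=33$. So $\mu=-2$ and $a=1$, and only types $1$ and $0$
occur.

{\it The $3_c$-uniform frames.} Here we may take $Q=iA$ as in Theorem
\ref{HSthm}. By (\ref{hz}) with $\gamma=0$ and Lemma \ref{small}(1), the
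compressions of order four have at most two spectra, and so do those of order
five. This completes the proof of (1), and proves (2) for this family.

For every listed frame with $n\le9$, we have now seen that the compressions of
any one order up to four have at most two spectra. Since
$V^*DV=I-V^*(I-D)V$, the error for an erased set is determined by the spectrum
of the compression to its complement. If $m\ge5$, that complement has at most
four elements. Hence these frames are $m$-biuniform for all $m$.

It remains to show that a $3_c$-uniform frame with $n\ge12$ is not
$6$-biuniform. The characteristic polynomial of $iA$ is $(x^2-n+1)^{n/2}$, so
the principal minors of $A$ of order $2r$ sum to $\binom{n/2}{r}(n-1)^r$. Using
$r=2$ and $r=3$, the averages over all sets of six indices of the quantities in
Lemma \ref{small}(2) are
$$
\overline{\delta}=\frac{15n}{4(n-3)},\qquad
\overline{P^2}=\frac{15(n-1)^2}{(n-3)(n-5)} .
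$$
Suppose that at most two pairs $(\delta,P)$ occur.

If $n=12$, then $\overline\delta=5$. Either $(5,5)$ is the only pair, or the
two values of $\delta$ are $6$ and one of $0,3,4$. In each case
$6\overline{P^2}$ is an integer, whereas $\overline{P^2}=605/21$.

If $n\ge16$, conjugate $A$ by signs so that one vertex dominates all the
others. By a theorem of Reid and Parker \cite{RP}, every tournament on $14$
vertices has a transitive subtournament on five vertices. So $A$ has one on six
vertices, and the pair $(0,1)$ occurs. The other pair must then satisfy
$$
\frac{P^2-1}{\delta}=\frac{\overline{P^2}-1}{\overline\delta}
=\frac{8(7n-11)}{15(n-5)} .
$$
The right side lies strictly between $3$ and $5$. The only value of the left
side in that range is $24/5$, which gives $n=17$. This is not a multiple of
$4$, and the proof is complete.
\end{proof}

Several earlier results are close to Theorem \ref{main}. Greaves and Suda
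\cite{GS} construct designs from matrices whose principal minors of a given
order take two values. Their examples include real ETFs, Hermitian Hadamard
matrices over the cube roots of unity, and doubly regular tournaments. Theorem
\ref{main} gives the converse for ETFs: a Seidel matrix with two eigenvalues
and two principal minors of order three belongs to one of our three families.
Nozaki and Suda \cite{NS} characterize doubly regular tournaments and skew
Hadamard matrices through the largest sets of unit vectors having two conjugate
inner products. There the tournament is part of the hypothesis, whereas in
Lemma \ref{riccati} it has to be constructed. King \cite{King2} classifies the
ETFs whose line symmetry group has one orbit on unordered triples. By Theorem
\ref{main}, a nontrivial ETF with two such orbits is $3_c$-uniform or belongs
to one of our three families.

Finally, Theorem \ref{main} can be read as a statement about volumes, as is
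done for Theorem \ref{HSthm} in \cite{HS}. Three vectors of an ETF have Gram
determinant
$$
\left(\frac kn\right)^3-3\,\frac kn\,c_{n,k}^2+2c_{n,k}^3\re t_{jlp},
$$
which is the squared volume of the parallelepiped that they span. Thus the
parallelepipeds of a nontrivial ETF come in one size exactly when the frame
arises from a skew-symmetric conference matrix. They come in two sizes exactly
when it is a real frame, a cube root frame, or a tournament frame. Every other
nontrivial ETF has parallelepipeds of at least three sizes.

\end{document}
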